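# Two Types Suffice: A Short Proof of the Ball–Gao Delegation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ball and Gao (2024) study delegation to a biased agent whose costly effort determines the probability that he learns the state. Under regularity conditions on preferences, costs, and the state distribution, they show that an optimal delegation set without redundant decisions takes one of three forms. I give a shorter, self-contained proof of their full theorem. At an optimum, a decision that would improve on the delegation set for any type of the agent must also do so for the uninformed type or the highest type. This fact determines the shape of the set. One first-order condition supplies the remaining inequalities.

## 1 Introduction

A limit on an agent's discretion affects both what he does and how hard he tries to learn what to do. Ball and Gao (2024) combine these effects in a model with a principal (she) and an upward-biased agent (he), who pays for a chance to observe the state. Their main theorem says that, under the assumptions in Section 2, an optimal delegation set without redundant decisions is *hollow*, an *interval*, or a *high-point* set. It also bounds the endpoints of the set.

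Their proof first classifies the possible gaps, using four different constructions to fill the inadmissible ones. It then locates the endpoints using the solution of the informed-agent problem, comparative statics in the parameters of the set, and the implicit function theorem.

I start from the decisions that the agent would like to add. Say that a type of the agent *wants* a decision if he strictly prefers it to everything in the delegation set. If some type wants a decision, but neither the uninformed type nor the highest type does, then the principal gains by adding that one decision. Each type wants an open interval of decisions. An optimal set without redundant decisions is therefore its convex hull with two open intervals removed, and the three forms can be read off from the positions of these intervals.

To locate the endpoints, I apply one first-order condition twice: once to add a point above the set, and once to delete a small interval. The argument needs no classification of gaps, no comparative statics within the three forms, and no implicit differentiation. Nor does it require solving the informed-agent problem.

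Section 2 states the model, and Section 3 expresses payoffs through the agent's indirect utility. Section 4 gives the characterization. Section 5, which is independent of it, treats Ball and Gao's result that a small bias benefits the principal under quadratic losses, a symmetric state distribution, and a condition on costs. Section 6 concludes. Appendix A contains the proofs.

### 1.1 Related literature

Delegation to an informed agent goes back to Holmström (1977). Alonso and Matouschek (2008) and Amador and Bagwell (2013) give general conditions for an interval to be optimal. Szalay (2005) shows that a gap can motivate an unbiased agent to learn. Semenov (2018) obtains a gap when a biased agent is informed with a fixed probability.

The closest paper is Ball and Gao (2024), and both theorems below are theirs. (My comparisons and numbering refer to their November 2023 arXiv version.) I also take from them the idea of improving informed payoffs while holding the uninformed agent's payoff fixed, and the economic reasons for moving the cap and opening a gap. My contribution is the reduction to two types, together with a uniform payoff estimate that replaces their derivative calculations.

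Lemma 1 is the utility representation of Kováč and Mylovanov (2009) and Krähmer and Kováč (2016), which Ball and Gao also use. Kleiner (2022) and Augias and Uhe (2025) treat delegation to an informed agent as a linear program in indirect utility. Endogenous effort makes the objective here nonlinear, and I use no duality or extreme-point results.

## 2 Model

### 2.1 Delegation setting

The state $\theta$ has distribution $F$, with a continuous, positive density $f$ on $[\underline\theta,\bar\theta]$. The principal offers a nonempty compact set $D\subset\mathbf R$. The agent then chooses effort $e\in[0,1)$ at cost $c(e)$. He observes $\theta$ with probability $e$, independently of its value, and otherwise observes nothing. Finally he picks $y\in D$, breaking ties in the principal's favor.

The cost $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$, $c''>0$ on $(0,1)$, and $c'(e)\to\infty$ as $e\uparrow1$.

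### 2.2 Decision preferences

Let
$$u(y,t)=ty+a(y),$$
where $a$ is strictly concave and continuously differentiable. (Ball and Gao also assume a continuous second derivative, which I do not need.) The principal receives $u(y,\theta)$. The agent receives $u(y,\tau)$, where $\tau=\tau(\theta)=\theta+b(\theta)$ is his *type*. The bias $b$ is continuously differentiable with $b'>-1$, so the types form an interval $T=[\underline t,\bar t]$.

The range of $-a'$ contains all states and types. For $t\in T$, the function $u(\cdot,t)$ thus has a unique peak $y^*(t)$, given by $-a'(y^*(t))=t$, and tends to $-\infty$ in both directions. The peak is strictly increasing in $t$. The difference $u(y',t)-u(y,t)$ is affine in $t$ with slope $y'-y$; I call this property *single crossing*.

Put $B=b/(1+b')$. Ball and Gao's assumptions, maintained through Section 4, are:

- **A1.** $f+(Bf)'>0$.
- **A2.** $b(\underline\theta)\ge0$, $b(\bar\theta)>0$, and $\mathbf E[b(\theta)]>0$.
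- **A3.** $\underline\theta+b(\underline\theta)<\mathbf E[\theta]$.

Write $\mu=\mathbf E[\theta]$ and $m=\mathbf E[\tau]$. Then
$$\underline t<\mu<m<\bar t.$$
The ex ante favorite decisions of the principal and the agent are $y^*(\mu)$ and $y^*(m)$. Ball and Gao denote them by $y_{P,0}$ and $y_{A,0}$, and they write $y_A(\theta)$ for $y^*(\tau(\theta))$.

## 3 The players' optimization problems

### 3.1 Agent's problem

The agent's indirect utility is the convex, Lipschitz function
$$v_D(t)=\max_{y\in D}u(y,t).$$
Since $\mathbf E[u(y,\tau)]=u(y,m)$, an uninformed agent acts as type $m$. His return from learning is $J(v_D)\ge0$, where
$$J(h)=\mathbf E[h(\tau)]-h(m).$$
He therefore chooses effort $e=\hat e(J(v_D))$, where $\hat e=(c')^{-1}$. This function is strictly increasing, with derivative $1/c''(e)$ whenever $e>0$.

### 3.2 Principal's problem

Let $P_0$ and $P_1$ be the principal's expected payoffs from $D$ when the agent is uninformed and informed, respectively. If the uninformed agent picks $x$, then $P_0=u(x,\mu)$. A set is *optimal* if it maximizes
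$$U=(1-e)P_0+eP_1$$
over all nonempty compact sets. With primes marking the values at another set $D'$, we have
$$U'-U=(1-e')(P_0'-P_0)+e'(P_1'-P_1)+(e'-e)(P_1-P_0).\tag{1}$$

Following Ball and Gao, call $D$ *minimal* if each of its elements is the unique best choice from $D$ for some type. Their characterization concerns minimal sets, since unused decisions can be added freely.

## 4 Optimal delegation

### 4.1 Informed-agent payoff

For continuous $h\colon T\to\mathbf R$, define
$$L(h)=\int_{\underline\theta}^{\bar\theta}h(\tau(\theta))\,\mathrm d(F+Bf)(\theta)+(Bf)(\underline\theta)\,h(\underline t)-(Bf)(\bar\theta)\,h(\bar t).$$
By A1, $F+Bf$ is strictly increasing. By A2, only the highest type has negative weight. Both $L$ and $J$ are linear and continuous in the supremum norm.

**Lemma 1 (Utility representation).** *If $h$ is Lipschitz, then $L(h)=\mathbf E[h(\tau)-b(\theta)h'(\tau)]$. For every delegation set $D$, we have $P_1=L(v_D)$.*

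The theorem refers to a cutoff state $\hat\theta$, familiar from the informed-agent problem. To describe it, let $k_s(t)=\max\{t-s,0\}$.

**Lemma 2 (Cutoff).** *Exactly one $\hat\theta\in[\underline\theta,\bar\theta)$ satisfies $\tau(\hat\theta)=\mathbf E[\theta\mid\theta\ge\hat\theta]$. The type $\hat t=\tau(\hat\theta)$ lies in $[\mu,\bar t)$. Moreover, $L(k_s)$ is positive for $s<\hat t$ and zero for $s=\hat t$.*

### 4.2 Structure of optimal delegation

Given $D$, the decisions that type $t$ *wants* form the open, possibly empty, interval
$$W(t)=\{y:u(y,t)>v_D(t)\}.$$

**Lemma 3 (Two types suffice).** *If $D$ is optimal, then $e>0$, $P_1>P_0$, and*
$$W(t)\subseteq W(m)\cup W(\bar t)\qquad\text{for every }t\in T.$$

The principal has only two reasons to withhold a wanted decision. It may attract the uninformed agent, or it may raise the payoff of the one type with negative weight.

**Theorem 1 (Three forms; Ball and Gao, Theorem 1).** *Under the assumptions of Section 2, every minimal optimal delegation set $D$ has one of the following forms, where $\wedge$ denotes the minimum.*

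*I. Hollow: $D=[y^*(\underline t)\wedge y_0,\,y_0]\cup[y_1,y_2]$, with*
$$y_0<y^*(m)<y_1\le y_2,\qquad u(y_0,m)=u(y_1,m),\qquad y_2>y^*(\hat t).$$

*II. Interval: $D=[y^*(\underline t),\,y_0]$, with*
$$y^*(\mu)<y_0<y^*(m).$$

*III. High-point: $D=[y^*(\underline t)\wedge y_0,\,y_0]\cup\{\bar y\}$, with*
$$y_0<y^*(m)<y^*(\bar t)<\bar y,\qquad u(y_0,m)>u(\bar y,m).$$

By Lemma 3, $D$ is what remains of its convex hull after $W(m)$ and $W(\bar t)$ are removed. If $\max D\le y^*(\bar t)$, then $W(\bar t)$ lies above the hull, so only $W(m)$ can create a gap. Otherwise, minimality forces the two intervals to overlap, which leaves a single point above their union.

## 5 Principal's preferences over the agent

Ball and Gao's comparison of biased and unbiased agents rests on a result of Szalay (2005). With an unbiased agent, the principal withholds only what the uninformed type wants, so the whole argument takes a few lines. The gap in this argument is Szalay's idea, and the translation of the set is Ball and Gao's.

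**Theorem 2 (Benefit of a small bias; Ball and Gao, Theorem 3).** *In the setting of Section 2.1, let the principal's and the agent's payoffs be $-(y-\theta)^2$ and $-(y-\theta-\beta)^2$, and let $F$ be symmetric about its mean. Let $e_0$ be the effort of an unrestricted agent with $\beta=0$. If $c'(e_0)/c''(e_0)>1-e_0$, then the principal's value is strictly higher for every sufficiently small $\beta>0$ than for $\beta=0$.*

## 6 Conclusion

In Ball and Gao's model, the shape of an optimal set is fixed by the payoffs of two types. That part of the argument uses only that effort rises with the return from learning. Smoothness of the cost enters when the endpoints are located. The reduction does rely on all-or-nothing learning, which makes the uninformed agent a single type.

## A Proofs

### A.1 Proof of Lemma 1

Since $b=B\tau'$, we have $\mathbf E[b(\theta)h'(\tau)]=\int Bf\,(h\circ\tau)'\,\mathrm d\theta$. Integration by parts gives the first claim.

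If type $t$ picks $y$ from $D$, then the line $u(y,\cdot)$ touches $v_D$ from below at $t$. Hence $y=v_D'(t)$ for almost every $t$. The principal's payoff $u(y,\tau)-b(\theta)y$ therefore equals $v_D(\tau)-b(\theta)v_D'(\tau)$ almost surely. ∎

### A.2 Proof of Lemma 2

By Lemma 1,
$$\phi(s):=L(k_s)=\mathbf E[(\theta-s)\mathbf 1\{\tau>s\}].$$
So $\hat\theta<\bar\theta$ solves the stated equation exactly when $\phi(\tau(\hat\theta))=0$.

The function $\phi$ is continuous, equals $\mu-s>0$ for $s\le\underline t$, and is negative on the nonempty interval $(\bar\theta,\bar t)$. It is convex on $T$, because each $k_s(t)$ is convex in $s$ and the negatively weighted term $k_s(\bar t)=\bar t-s$ is affine there. Thus $\phi$ has exactly one zero $\hat t$ below $\bar t$, and it is positive to the left of $\hat t$. Finally, $\hat t=\mathbf E[\theta\mid\theta\ge\hat\theta]\ge\mu$. ∎

### A.3 Proof of Lemma 3

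Take any set $D$ with $P_1\ge P_0$. Suppose that some type wants $y$, but types $m$ and $\bar t$ do not. Let $D'=D\cup\{y\}$.

The continuous function $h=v_{D'}-v_D$ is nonnegative, is not identically zero, and vanishes at $m$ and $\bar t$. Hence $L(h)>0$ and $J(h)>0$, so $P_1'>P_1$ and $e'>e$. The uninformed agent's old choice remains optimal for him, so tie-breaking gives $P_0'\ge P_0$. By (1), $U'>U$.

Apply this first to the singleton $\{y^*(\mu)\}$, with $y=y^*(\underline t)$. It follows that an optimal set has
$$U>u(y^*(\mu),\mu)\ge P_0.$$
Since $U-P_0=e(P_1-P_0)$, it has $e>0$ and $P_1>P_0$. The argument above now applies to the optimal set itself, so no such $y$ exists. ∎

### A.4 Proof of Theorem 1

Let $D$ be minimal and optimal, with $w=\min D$ and $z=\max D$. By minimality and single crossing, $w$ and $z$ are the unique best choices of types $\underline t$ and $\bar t$, respectively. Write $W(m)=(y_0,y_1)$, where $y_0\le y^*(m)\le y_1$ solve $u(y,m)=v_D(m)$. The uninformed agent picks some $x\in\{y_0,y_1\}$.

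**Step 1: The shape.** Let $w'=y^*(\underline t)\wedge y_0$. Outside $(y_0,y_1)$, this is the unique favorite of type $\underline t$. Indeed, it is his unique favorite on $(-\infty,y_0]$, and by single crossing he strictly prefers $y_0$ to every other decision in $[y_1,\infty)$. Type $m$ weakly prefers $x$ to $w'\le x$, and hence so does type $\bar t$. Neither wants $w'$, so by Lemma 3 type $\underline t$ does not want it either. Since his choice $w$ lies outside $(y_0,y_1)$,
$$w=y^*(\underline t)\wedge y_0.$$

Every $y\in[w,z]\setminus D$ is wanted by some type: by $\underline t$ if $y<y^*(\underline t)$, by $\bar t$ if $y>y^*(\bar t)$, and otherwise by the type whose peak is $y$. No element of $D$ is wanted. Lemma 3 therefore gives
$$D=[w,z]\setminus\bigl(W(m)\cup W(\bar t)\bigr).\tag{2}$$

If $z\le y^*(\bar t)$, then $W(\bar t)$ lies above $z$, so
$$D=[w,z]\setminus(y_0,y_1).\tag{3}$$

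If $z>y^*(\bar t)$, then $W(\bar t)=(z',z)$, where type $\bar t$ is indifferent between $z'$ and $z$. We have $z'\ge w$ because $w$ is not wanted, and $z'\notin D$ because his best choice is unique. By (2), $z'\in(y_0,y_1)$. Hence $z\ge y_1$ and $D=[w,y_0]\cup\{z\}$. If $z>y_1$, this is form III. If $z=y_1$, then (3) holds again.

It remains to consider sets satisfying (3).

**Step 2: A first-order condition.** Suppose that, as $\varepsilon\downarrow0$, sets $D_\varepsilon$ satisfy
$$v_{D_\varepsilon}=v_D+\varepsilon h+o(\varepsilon)\ \text{ uniformly on }T,\qquad P_0(D_\varepsilon)=P_0+\varepsilon p+o(\varepsilon).$$
Divide (1) by $\varepsilon$ and pass to the limit. Optimality gives
$$(1-e)p+\Lambda(h)\le0,\qquad\text{where }\ \Lambda=eL+\frac{P_1-P_0}{c''(e)}\,J.\tag{4}$$
Both coefficients in $\Lambda$ are positive by Lemma 3. Jensen's inequality gives $J(k_s)\ge0$, strictly if $\underline t<s<\bar t$. With Lemma 2, this yields
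$$\Lambda(k_s)>0\qquad\text{for all }s\le\hat t.\tag{5}$$

**Step 3: Adding a point above the set.** Let $D_\varepsilon=D\cup\{z+\varepsilon\}$ and $s=-a'(z)$. Then
$$u(z+\varepsilon,t)-u(z,t)=\varepsilon(t-s_\varepsilon),$$
where $s_\varepsilon=(a(z)-a(z+\varepsilon))/\varepsilon$ exceeds $s$ and tends to $s$. All types above $s$ choose $z$ from $D$. So $v_{D_\varepsilon}=v_D+\varepsilon k_{s_\varepsilon}$, and $h=k_s$.

If $s\ge m$, the uninformed choice is unchanged, so $p=0$. If $s<m$, it moves from $z$ to $z+\varepsilon$ for small $\varepsilon$, so $p=\mu-s$. Thus, by (4) and (5),
$$s\le\mu\ \text{ or }\ s\ge m\quad\Longrightarrow\quad\Lambda(k_s)\le0\quad\Longrightarrow\quad s>\hat t.\tag{6}$$
Since $\hat t\ge\mu$, the case $s\le\mu$ is impossible. Hence $z>y^*(\mu)$. Also, $z\ge y^*(m)$ implies $z>y^*(\hat t)$.

**Step 4: Deleting a small interval.** Suppose for a contradiction that $y_0=y_1$. Then $x=y^*(m)$, and (3) gives $D=[w,z]$ with $w<x\le z$. Let $x^-=x-\varepsilon$, and define $x^+>x$ by $u(x^+,m)=u(x^-,m)$. Put $D_\varepsilon=D\setminus(x^-,x^+)$.

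For small $\varepsilon$, the uninformed agent picks $x^-$, which the principal prefers to $x^+$ because $\mu<m$. So $p=-\mu-a'(x)=m-\mu>0$. His loss is
$$\delta=u(x,m)-u(x^-,m)=o(\varepsilon),$$
because $x$ is his peak. By single crossing, a type $t\le m$ loses at most $\delta$ by moving from a deleted decision down to $x^-$. Likewise, a type $t\ge m$ loses at most $\delta$ by moving up to $x^+$.

- If $z>x$, then $x^+$ is available for small $\varepsilon$. Every type loses at most $\delta$, so $h=0$.
- If $z=x$, then each type $t\ge m$ moves instead from $x$ to $x^-$ and loses exactly $\delta+\varepsilon(t-m)$. So $h=-k_m$, and $\Lambda(h)\ge0$ by (6) with $s=m$.

Either way, $(1-e)p+\Lambda(h)>0$, contradicting (4). Therefore $y_0<y^*(m)<y_1$.

To finish, note that $z\ge x\ge y_0$ and $z\notin(y_0,y_1)$. If $z\ge y_1$, then (3) and Step 3 give form I, with $y_2=z$. If $z=y_0$, then Step 3 gives $y_0>y^*(\mu)>y^*(\underline t)$. So $w=y^*(\underline t)$, and (3) is form II. ∎

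### A.5 Proof of Theorem 2

Normalize $\mathbf E[\theta]=0$ and let $\sigma^2=\mathbf E[\theta^2]$, so that $c'(e_0)=\sigma^2$. For $r\ge0$, put
$$D_r=\{y:r\le|y|\le\max\{r,\bar\theta\}\},\qquad \ell(r)=\mathbf E\bigl[\max\{r-|\theta|,0\}^2\bigr].$$

First let $\beta=0$. Then $U=P_0+g(P_1-P_0)$, where $g(\Delta)=\Delta\hat e(\Delta)$ is increasing. A set $D$ at distance $r$ from zero has $P_0=-\sigma^2-r^2$ and $P_1\le-\ell(r)$, with equality for $D_r$. Hence
$$U(D)\le U(D_r)=-\sigma^2-r^2+g\bigl(\sigma^2+r^2-\ell(r)\bigr).$$
The right side is continuous in $r$ and is at most $-\ell(r)$, which tends to $-\infty$. So it has a maximizer. As $r\downarrow0$, we have $\ell(r)\le r^2\Pr(|\theta|<r)=o(r^2)$, and so
$$U(D_r)-U(D_0)=\Bigl(e_0+\frac{c'(e_0)}{c''(e_0)}-1\Bigr)r^2+o(r^2).$$
The coefficient is positive, so $D_r$ is optimal for some $r>0$.

Let $e$ be the effort under this $D_r$. Let $Y$ be the resulting decision, taking $Y=-r$ when the agent is uninformed. By symmetry, $\mathbf E[Y-\theta]=-(1-e)r$.

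Now offer $\beta+D_r$ to an agent with bias $\beta>0$. He exerts the same effort and chooses $Y+\beta$ almost surely. The principal receives
$$-\mathbf E[(Y+\beta-\theta)^2]=U(D_r)+2\beta(1-e)r-\beta^2,$$
which exceeds $U(D_r)$ for $0<\beta<2(1-e)r$. ∎
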